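# Convergence and breakdown of the Solodov–Svaiter type proximal point algorithm on a Hadamard manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sudo proved that the Solodov–Svaiter type algorithm converges on a Hadamard space whose half-spaces are convex. We show that this hypothesis is necessary on a Hadamard manifold. If it fails, then for any step sizes bounded away from zero, there are a smooth strongly convex function and an anchor for which the algorithm becomes infeasible or escapes to infinity. For a fixed smooth strongly convex function, convergence survives if the steps are small enough, or if they are bounded and the anchor is close enough to the minimiser. For large condition number $\kappa$ and a balanced constant step, we determine the worst-case radius of convergence up to universal constants. It is $\tau^{-1/2}\kappa^{-1/4}$, where $\tau>0$ is the spread of the sectional curvatures at the minimiser.

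2020 *Mathematics subject classification.* 90C25, 53C20, 52A41

*Key words and phrases.* Hadamard manifold, proximal point algorithm, projection method, radius of convergence.

## 1 Introduction

We study the problem of finding a minimiser of a convex function on a space of nonpositive curvature. In a Hilbert space, Solodov and Svaiter [10] made the proximal point algorithm strongly convergent by projecting a fixed anchor onto the intersection of two half-spaces, a device that goes back to Haugazeau [5]. Sudo extended the method to a Hadamard space by using the half-spaces

$$\mathcal H(x,y)=\{z\mid g_x(\log_xz,\log_xy)\le0\}.$$

Here $g_x$ is the scalar product of the tangent cone at $x$, which on a manifold is the Riemannian metric. Let $R_{rf}x$ denote the minimiser of $rf+\frac12d(x,\cdot)^2$.

**Theorem 1.1** (Sudo [11, Theorem 3.2]). *Let $f$ be a proper lower semicontinuous convex function having a minimiser on a Hadamard space in which every $\mathcal H(x,y)$ is convex. Let $\inf_nr_n>0$. Starting from an anchor $x_1=u$, put*

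$$y_n=R_{r_nf}x_n,\quad H_n=\mathcal H(y_n,x_n),\quad W_n=\mathcal H(x_n,u),\quad x_{n+1}=P_{H_n\cap W_n}u. \tag{1}$$

*Then $\{x_n\}$ converges to the minimiser of $f$ nearest to $u$.*

Half-spaces are convex in constant curvature [4] and on Hadamard surfaces; see [8]. By Cartan's theorem on the axiom of planes [1], no other Hadamard manifold has this property. See [7] for related rigidity results, and [2, Example 4.11] for a nonconvex half-space of $\mathbb H^2\times\mathbb R$. Recent work on the unanchored hybrid proximal method either assumes convexity of half-spaces [8], or replaces them by horoballs and restricts the function [3].

The geometric facts above do not tell us whether the algorithm itself fails. On a manifold, (1) makes sense without convexity if $x_{n+1}$ is any point of $H_n\cap W_n$ nearest to $u$. We call the resulting sequence a *run*. A run *breaks down* if some $H_n\cap W_n$ is empty or if $d(u,x_n)\to\infty$. For Hadamard manifolds and steps with $\inf_nr_n>0$, we prove the following.

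- **The hypothesis of Theorem 1.1 is necessary** (Theorem 4.3). If it fails, then for any such steps there is a smooth strongly convex function for which every run from some open set of anchors breaks down. This covers, for example, the positive definite matrices of any size at least two with the affine-invariant metric.
- **It can be replaced by a smallness condition** (Theorem 3.4). For a given strongly convex $C^2$ function, every run converges if the steps are small enough, depending on the anchor. The same holds if the steps are bounded and the anchor satisfies an explicit distance bound.
- **The distance bound is sharp** (Theorem 4.4). Suppose that $\mu\le\operatorname{Hess}f\le L$ on the unit ball about the minimiser, that $r_n=1/\sqrt{\mu L}$, and that the sectional curvatures at the minimiser have spread $\tau>0$. For large $\kappa=L/\mu$, the worst-case radius of convergence lies between $\frac15\tau^{-1/2}\kappa^{-1/4}$ and $121\tau^{-1/2}\kappa^{-1/4}$.

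We do not claim sharpness for other step sizes, and we do not settle the converse of Theorem 1.1 for singular Hadamard spaces.

## 2 Preliminaries

Throughout, $M$ is a smooth Hadamard manifold of finite dimension at least two, and $B(x,\ell)$ is a closed ball. We write $\mathcal R$ for the curvature tensor, so that $\langle\mathcal R(v,w)w,v\rangle$ is the sectional curvature of an orthonormal pair $v,w$. Let $\tau(p)$ be the difference between the largest and the smallest sectional curvature at $p$. We use the Hessian and Rauch comparison theorems, the expansion of the metric in normal coordinates, and Schur's lemma; see [9].

Every map $\log_x$ is nonexpansive. Equivalently,

$$2\langle\log_xy,\log_xz\rangle\ge d(x,y)^2+d(x,z)^2-d(y,z)^2; \tag{2}$$

see [11, Theorem 2.1]. In particular,

$$d(y,x)^2+d(x,z)^2\le d(y,z)^2\qquad\text{for }z\in\mathcal H(x,y). \tag{3}$$

Let $f$ be a convex $C^1$ function. Then $y=R_{rf}x$ is characterised by $\log_yx=r\nabla f(y)$. Since $rf+\frac12d(x,\cdot)^2$ is $1$-strongly convex,

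$$d(w,R_{rf}x)\le|r\nabla f(w)-\log_wx|\qquad\text{for }w\in M. \tag{4}$$

The next lemma is the part of the proof in [11] that does not need convex half-spaces.

**Lemma 2.1.** *Let $f$ be a convex $C^1$ function with a unique minimiser $p$, and let $\inf_nr_n>0$. In every run, $x_2=y_1$, $p\in H_n$, and $d(u,x_n)$ is nondecreasing. The run either converges to $p$ or breaks down. It breaks down if some $H_n\cap W_n$ is disjoint from $B(u,d(u,p))$.*

*Proof.* Since $W_1=M$, (3) gives $x_2=y_1$. Convexity gives $\langle\nabla f(y_n),\log_{y_n}p\rangle\le0$, so $p\in H_n$. Again by (3),

$$d(x_n,y_n)^2\le d(x_n,x_{n+1})^2\le d(u,x_{n+1})^2-d(u,x_n)^2.$$

If the run does not break down, it is therefore bounded, and $d(x_n,y_n)\to0$. Hence $\nabla f(y_n)\to0$, and every cluster point of $\{x_n\}$ equals $p$. In that case $d(u,x_n)$ increases to $d(u,p)$, which proves the last assertion. □

## 3 Convergence without convex half-spaces

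In this section, $f$ is a convex $C^2$ function with minimiser $p$, and $D=d(u,p)>0$. We suppose that on $B(p,2D)$,

$$0<\mu\le\operatorname{Hess}f\le L,\qquad -K\le\sec\le-K+\tau\le0. \tag{5}$$

Let $S(s)=\sinh(\sqrt Ks)/\sqrt K$, with $S(s)=s$ if $K=0$, and put

$$\Lambda=\frac{S(2D)}{2D},\qquad V(z)=\frac{S(d(z,p))}{d(z,p)}\log_zp,\qquad V(p)=0.$$

Let $\bar r=\sup_nr_n<\infty$, and fix $\theta>0$ with $\theta(\sqrt{L/\mu}+\bar rL)\le1$.

We first observe that $p$ lies well inside $H_n$. If $x\in B(p,D)$ and $y=R_{r_nf}x$, then

$$-\langle\log_yx,\log_yp\rangle\ge\theta\,d(x,y)\,d(x,p). \tag{6}$$

Indeed, suppose $x\ne p$ and put $v=-\log_yp\neq0$. By (3), $y\in B(p,D)$. Integrating the Hessian from $p$ to $y$ gives $\nabla f(y)=Av$ with $A$ symmetric and $\mu\le A\le L$. The number $q=\langle Av,v\rangle/|Av|$ satisfies $|Av|\le Lq$ and $|v|\le\sqrt{L/\mu}\,q$. Thus $d(x,p)\le|v|+r_n|Av|\le q/\theta$, which is (6).

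The following lemma compares the position of $p$ as seen from two boundary points of a half-space. The Jacobi field estimate in its proof is of a standard kind; compare [6].

**Lemma 3.1.** *Let $w,z\in B(p,\ell)$ and $\delta=d(w,z)\le\ell\le2D$. Let $\xi$ be a unit vector at $w$, put $\phi=\langle\xi,\log_w\cdot\,\rangle$, and suppose that $\phi(z)=0$. Then $N=\nabla\phi(z)/|\nabla\phi(z)|$ is orthogonal to $\log_zw$, differs from the parallel transport of $\xi$ by at most $\tau\delta^2/3$, and satisfies*

$$|\langle N,V(z)\rangle-\langle\xi,V(w)\rangle|\le\tfrac12\Lambda\tau\delta\ell^2.$$

*Proof.* We may assume $\delta>0$. Identify the tangent spaces along the unit speed geodesic $\gamma$ from $w$ to $z$ by parallel transport. Note that $\xi\perp\gamma'$.

The Jacobi tensor on $\gamma'^\perp$ with $J(0)=0$ and $J'(0)=I$ satisfies $J''=(K-T)J$ with $0\le T\le\tau$. Moreover, $\|J\|\le S$ by Rauch's theorem. Variation of constants gives

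$$\Big\|\frac{J(\delta)}{S(\delta)}-I\Big\|\le\tau\int_0^\delta\frac{S(\delta-s)S(s)}{S(\delta)}\,ds\le\tau\int_0^\delta\frac{s(\delta-s)}\delta\,ds=\frac{\tau\delta^2}6.$$

Since $\phi\circ\exp_w=\langle\xi,\cdot\rangle$, we have $N\perp\gamma'$, and $J(\delta)^*N$ is a positive multiple of $\xi$. Hence $|N-\xi|\le\tau\delta^2/3$.

Write $d=d(\cdot,p)$. The function $q\mapsto\sqrt q\coth\sqrt q$ is increasing and $\frac13$-Lipschitz. By Hessian comparison, the eigenvalues of $\operatorname{Hess}d$ on $(\nabla d)^\perp$ therefore lie between $S'(d)/S(d)-\tau d/3$ and $S'(d)/S(d)$. Since $V=-S(d)\nabla d$, on $B(p,\ell)$ we get

$$\nabla V=-S'(d)I+F,\qquad0\le F\le\Lambda\tau\ell^2/3.$$

As $\xi$ and $\gamma'$ are orthonormal, the derivative of $\langle\xi,V\rangle$ along $\gamma$ is at most $\Lambda\tau\ell^2/6$ in absolute value. Finally, $|V(z)|\le\Lambda\ell$, so the total error is at most $\Lambda\tau\delta\ell^2/6+\Lambda\tau\delta^2\ell/3$. □

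Call a point $x$ *safe* if $\langle\log_xu,\log_xp\rangle<0$. By (6), $x_2=y_1$ is safe. If $x_n$ is safe, then $p\in H_n\cap W_n$, so $x_{n+1}$ exists and lies in $B(u,D)$. To prove convergence, it suffices by Lemma 2.1 to show that safety is preserved.

Consider one step from a safe point $x=x_n$. Write $y=y_n$, $z=x_{n+1}$, and

$$\rho=d(u,x),\quad\rho'=d(u,z),\quad b=d(x,p),\quad\delta=d(x,z),$$

$$m=\max\{b,\delta\},\quad\Psi=D^2-\rho^2,\quad E=2\Lambda\tau\delta m^2.$$

From (3), we have

$$\delta^2\le\rho'^2-\rho^2,\quad m^2\le\Psi,\quad0<d(x,y)\le\min\{b,\delta\},\quad d(y,z)\le\delta,\quad d(y,p)\le b. \tag{7}$$

Let $\nu=-\log_zu/\rho'$. If $z$ lies on the boundary of $W_n$ or of $H_n$, denote the corresponding inward unit normal by $N_W$ or $N_H$. Lemma 3.1 with $\ell=2m$, the safety of $x$ and (6) give, in the respective cases,

$$\langle N_W,V(z)\rangle\ge-E,\qquad\langle N_H,V(z)\rangle\ge\theta b-E. \tag{8}$$

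**Lemma 3.2.** *Suppose that $3E\le\theta b$. Then $z\in\partial H_n$ and*

$$\nu=\alpha N_W+\beta N_H,\qquad\alpha\ge0,\quad\beta>0,\quad|\alpha-1|\le\beta,$$

*where $\alpha=0$ if $z\notin\partial W_n$. If $\alpha>0$, then $\delta^2\le\beta\rho'd(x,y)$.*

*Proof.* If both constraints are active at $z$, then $N_W\ne-N_H$ by (8). The Lagrange multiplier rule therefore gives the representation with $\alpha,\beta\ge0$, an inactive constraint having coefficient zero. The triangle inequality gives $|\alpha-1|\le\beta$. If $\alpha=0$, then $\beta=1$.

Suppose $\alpha>0$. Then $N_W\perp\log_zx$, while (2) and (7) give

$$0<\delta^2\le\langle\log_zu,\log_zx\rangle=-\rho'\langle\nu,\log_zx\rangle.$$

Thus $\beta>0$. Since $N_H\perp\log_zy$, we obtain

$$\delta^2\le\beta\rho'\langle N_H,\log_zy-\log_zx\rangle\le\beta\rho'd(x,y).\qquad\square$$

**Lemma 3.3.** *If $12\Lambda\tau\rho'\sqrt\Psi\le\theta$, then $z$ is safe.*

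*Proof.* The assumption and (7) give $E\le\theta\delta m/(6\rho')$. We also have $\delta\le\rho'$ and $\delta^2\le2\rho'(D-\rho)\le2\rho'b$. Hence $\delta m\le2\rho'b$ and $3E\le\theta b$, so Lemma 3.2 applies.

If $\alpha=0$, then $\langle\nu,V(z)\rangle>0$ by (8). If $\alpha>0$, then $d(x,y)\le b\delta/m$ yields $\delta m\le\beta\rho'b$, and so $E\le\beta\theta b/6$. Therefore,

$$\langle\nu,V(z)\rangle\ge\beta(\theta b-E)-(1+\beta)E\ge\beta\theta b/6>0.$$

In both cases, $z$ is safe. □

We can now prove the convergence theorem.

**Theorem 3.4.** *Let $f$ be a convex $C^2$ function on $M$ with minimiser $p$, let $D=d(u,p)>0$, and suppose (5) on $B(p,2D)$. Let $\inf_nr_n>0$ and $\bar r=\sup_nr_n<\infty$. Then every run converges to $p$ under either of the following conditions:*

(i) $12\Lambda\tau D^2\big(\sqrt{L/\mu}+\bar rL\big)\le1$;

(ii) *$\bar r\le r_*$, where $r_*>0$ depends only on $M$, $f$ and $u$.*

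*Proof.* Under (i), take $\theta=(\sqrt{L/\mu}+\bar rL)^{-1}$. Since $\rho'\sqrt\Psi\le D^2$, Lemma 3.3 applies at every step.

For (ii), suppose $\bar r\le1$ and take $\theta=(\sqrt{L/\mu}+L)^{-1}$. Below, $c$ and $C$ denote positive constants depending only on $M$, $f$ and $u$. Choose $\rho_0\in\,]0,D[$ with $12\Lambda\tau\rho_0D\le\theta$. Lemma 3.3 handles every step with $\rho'\le\rho_0$ or $\Psi\le\rho_0^2$. To handle the other steps, we use the continuous function

$$\chi(w)=f(w)-\min\{f(v)\mid v\in B(u,d(u,w))\}\ge0.$$

Fix $\rho_1<D$ larger than $\rho_0$ and $\sqrt{D^2-\rho_0^2}$. If $\chi(w)=0$ and $0<d(u,w)<D$, then $\nabla f(w)$ is a positive multiple of $\log_wu$. Such a point is safe, because $\langle\nabla f(w),\log_wp\rangle<0$. By compactness, there is $\chi_0>0$ such that $w$ is safe whenever

$$\rho_0\le d(u,w)\le\rho_1\quad\text{and}\quad\chi(w)\le\chi_0. \tag{9}$$

We claim that, for small $\bar r$, every step from a safe point with $\Psi>\rho_0^2$ satisfies

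$$\rho'\le\rho+C\bar r,\qquad\chi(z)\le\max\{\chi(x),C\sqrt{\bar r}\}. \tag{10}$$

For such a step, $b\ge\Psi/(2D)\ge c$. By (6), $d(y,p)\ge c$, and hence $|\nabla f(y)|\ge c$. Also $d(x,y)\le C\bar r$.

Write $H_n=\{\phi\ge0\}$, where $\phi=-\langle\log_yx,\log_y\cdot\,\rangle/d(x,y)$. Along the geodesic from $x$ to $p$, parametrised on $[0,1]$, the function $\phi$ has initial value $-d(x,y)$, initial derivative at least $\theta b-Cd(x,y)$, and bounded second derivative. This geodesic lies in $W_n$, and for small $\bar r$ it therefore meets $H_n$ within distance $C\bar r$ of $x$. This proves the first inequality of (10). By (7), $\delta\le C\sqrt{\bar r}$. Thus $3E\le\theta b$ for small $\bar r$, and Lemma 3.2 applies.

Suppose first that $\alpha>0$. Then $z$ lies on both boundaries, so Taylor's formula gives

$$\rho'^2\le\rho^2+C\delta^2,\qquad f(z)\le f(y)+C\delta^2.$$

Convexity gives $f(x)\ge f(y)+c\,d(x,y)$. The minimum of $f$ on $B(u,s)$ is Lipschitz in $s\in[0,D]$, and hence

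$$\chi(z)-\chi(x)\le C\delta^2/\rho'-c\,d(x,y)\le(C\beta-c)\,d(x,y).$$

Since $\beta<1$ forces $\alpha>0$, there is a constant $\beta_0\in\,]0,1[$ such that $\chi(z)\le\chi(x)$ whenever $\beta\le\beta_0$.

Now let $\beta>\beta_0$. By Lemma 3.1 and the boundedness of the Hessians of $f$ and $d(u,\cdot)^2$,

$$\big|\nabla f(z)+|\nabla f(y)|N_H\big|\le C\delta,\qquad\text{and}\qquad|\nu-N_W|\le C\delta/\rho'\quad\text{if }\alpha>0.$$

If $\alpha\le1$, write $\beta N_H=(1-\alpha)\nu+\alpha(\nu-N_W)$. Every $w\in B(u,\rho')$ satisfies $\langle\nu,\log_zw\rangle\le0$ and $|\log_zw|\le2\rho'$. Thus $\langle N_H,\log_zw\rangle\le C\delta$, and

$$f(z)-f(w)\le-\langle\nabla f(z),\log_zw\rangle\le C\delta.$$

Hence $\chi(z)\le C\delta$. If $\alpha>1$, pair the identity $\beta N_H=(1-\alpha)N_W+(\nu-N_W)$ with $V(z)$. By (8),

$$\beta(\theta b-E)\le\beta E+C\delta/\rho'.$$

It follows that $\rho'\le C\delta$, and again $\chi(z)\le C\rho'\le C\delta$. This proves (10).

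Finally, $x_2$ is safe and $\chi(x_2)\le C\bar r$. Let $\bar r$ be small. By induction, as long as $\Psi>\rho_0^2$, (10) gives $\rho'\le\rho_1$ and $\chi(z)\le C\sqrt{\bar r}\le\chi_0$. Then $z$ is safe, by Lemma 3.3 if $\rho'\le\rho_0$ and by (9) otherwise. Once $\Psi\le\rho_0^2$, this inequality persists, and Lemma 3.3 applies to all later steps. □

## 4 Breakdown and the radius of convergence

In this section, we construct a function for which the fourth iterate overshoots the minimiser or does not exist. Fix $p\in M$ with $\tau=\tau(p)>0$; this forces $\dim M\ge3$. We begin with a quantitative form of a classical observation of Cartan [1].

**Lemma 4.1.** *There are orthonormal $e_1,e_2,e_3\in T_pM$ with $\langle\mathcal R(e_3,e_2)e_2,e_1\rangle\le-\tau/4$.*

*Proof.* Take planes of largest and smallest curvature, and linearly independent unit vectors, one in each. The curvature of their span differs by at least $\tau/2$ from that of one of the two planes. Let $e_2$ be the vector chosen in that plane. Then $\mathcal R(\cdot,e_2)e_2$ has orthonormal eigenvectors $w_\pm\perp e_2$ with eigenvalues satisfying $k_+-k_-\ge\tau/2$. Take $e_1=(w_-+w_+)/\sqrt2$ and $e_3=(w_--w_+)/\sqrt2$. □

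Given positive steps $\{r_n\}$ and a scale $t>0$, put

$$\lambda=\frac2{\min\{r_2,r_3\}},\quad a=4+r_1\lambda,\quad Q=6\lambda+2\max\{r_2,r_3\},\quad\varepsilon=\frac{\tau t^2}{28Q},\quad\omega=2\lambda\varepsilon,$$

$$\Gamma=\exp_p(\mathbb Re_3),\qquad u_t=\exp_p\big(t(ae_1+e_2)\big),\qquad o_t=\exp_p\big(t(-2e_1-e_2+2e_3)\big).$$

Choose a smooth convex function $\psi\ge0$ on $\mathbb R$ with zero set $]-\infty,1]$, with $\psi'=1$ on $[3,\infty[$, and with $\psi''\le1$. Define

$$h_t(z)=t^2\left(\lambda\omega\,\psi\Big(\frac{d(z,\Gamma)}{\omega t}\Big)+\frac{\sqrt{11}}{10r_1}\,\psi\Big(\frac{10\,d(z,o_t)}t-30\Big)\right).$$

This function is smooth, convex, nonnegative and $O(t)$-Lipschitz. It vanishes near $p$ and is positive outside $B(p,7t)$. The first term makes the resolvent act almost as the projection $P_\Gamma$ near $\Gamma$. The second term deflects the first step.

**Proposition 4.2.** *The following holds for all sufficiently small $t>0$. Let $f$ be a convex $C^1$ function with $|\nabla f-\nabla h_t|\le2\varepsilon t$ on $B(p,2t)$, and let $d(u,u_t)\le\varepsilon t$. Then in every run, $x_3$ exists and $H_3\cap W_3$ is disjoint from $B(u,d(u,p))$.*

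*Proof.* Divide distances by $t$ and functions by $t^2$; this does not change the runs. Identify $v\in T_pM$ with $\exp_p(tv)$. On bounded sets, the metric then differs from the Euclidean one by $O(t^2)$, together with its derivatives. In particular, $\log_wz=z-w+O(t^2)$, and

$$\Delta_w(z)=d(u,z)^2-|\log_wu-\log_wz|^2$$

is $O(t^2)$-Lipschitz in $z$ on bounded sets. Moreover, $p=0$, $u=ae_1+e_2+O(t^2)$, and $|\nabla f-\nabla h_t|\le2\varepsilon$ on $B(p,2)$. All error terms below are uniform in $f$, $u$ and the run.

*Step 1: the point $x_2$.* At $w=e_1+e_3$, we have $d(w,o_t)=\sqrt{11}+O(t^2)>3.3$, and so

$$r_1\nabla h_t(w)=r_1\lambda e_1+(3e_1+e_2-e_3)+O(t^2)=\log_wu+O(t^2).$$

By (4), $x_2=y_1=e_1+e_3+O(t^2)$.

*Step 2: the resolvents.* We claim that, for $r\in\{r_2,r_3\}$ and $x$ within $O(t^2)$ of $e_1+e_3$ or $e_2$,

$$d(R_{rf}x,P_\Gamma x)\le Q\varepsilon. \tag{11}$$

Since $0<d(x,\Gamma)<2\le r\lambda$, there is $\eta\in\,]0,3\omega[$ with $\eta+r\lambda\psi'(\eta/\omega)=d(x,\Gamma)$. Let $w$ be the point at distance $\eta$ from $P_\Gamma x$ on the geodesic towards $x$. It is close to $e_3$ or $0$, whose distances from $o_t$ tend to $\sqrt6$ and $3$. Hence the second term of $h_t$ vanishes near $w$, and $r\nabla h_t(w)=\log_wx$. By (4), the left side of (11) is at most $3\omega+2r\varepsilon\le Q\varepsilon$.

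*Step 3: the point $x_3$.* By (11), $y_2=e_3+O(t^2)$. We have $H_2=\{\phi\ge0\}$, where

$$\phi=\langle\xi,\log_{y_2}\cdot\,\rangle,\qquad\xi=-\frac{\log_{y_2}x_2}{d(x_2,y_2)}=-e_1+O(t^2).$$

Let $x$ be a point of $H_2$ nearest to $u$, and put $v=\log_{y_2}x$. Let $v_0$ be the projection of $\log_{y_2}u$ onto the linear half-space $\{\langle\xi,\cdot\rangle\ge0\}$. Minimality of $x$ gives

$$|v-v_0|^2\le|v-\log_{y_2}u|^2-|v_0-\log_{y_2}u|^2\le\Delta_{y_2}(\exp_{y_2}v_0)-\Delta_{y_2}(x)\le O(t^2)|v-v_0|.$$

Hence $x=e_2+O(t^2)$. Since

$$\langle\log_{x_2}x,\log_{x_2}u\rangle=3-a+O(t^2)<0,$$

every such $x$ belongs to $W_2$. Thus $x_3$ exists and is one of these points. From now on, write $x=x_3$ and $y=y_3$.

*Step 4: the half-space $W_3$ excludes $p$.* The function $w\mapsto\langle\log_wx_2,\log_wp\rangle$ vanishes at $P_\Gamma x_2$, because $p\in\Gamma$. Within $O(t^2)$ of that point, its gradient has norm $\sqrt2+o(1)$. By (11),

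$$|\phi(p)|\le2Q\varepsilon.$$

Let $\sigma\colon[0,1]\to M$ be the geodesic from $x$ to $p$. In normal coordinates centred at $y_2$, the function $\phi$ is linear, and $\sigma(s)=(1-s)e_2-e_3+o(1)$ in $C^1$. In these coordinates, the geodesic equation reads

$$\sigma''=-\tfrac23t^2\mathcal R(\sigma,\sigma')\sigma'+o(t^2)=\tfrac23t^2\mathcal R(e_3,e_2)e_2+o(t^2),$$

where $\mathcal R$ is the curvature tensor of the original metric at $p$. By Lemma 4.1, $(\phi\circ\sigma)''\ge\tau t^2/6-o(t^2)$. Since $\phi(x)=0$, Taylor's formula gives

$$-(\phi\circ\sigma)'(0)\ge\tau t^2/12-2Q\varepsilon-o(t^2).$$

As $x$ is a nearest point of $H_2$, we have $\log_xu=-(a+o(1))\nabla\phi(x)$. Consequently,

$$G:=\langle\log_xu,\log_xp\rangle\ge a\big(\tau t^2/12-2Q\varepsilon\big)-o(t^2). \tag{12}$$

*Step 5: the overshoot.* We have $d(P_\Gamma x,p)=O(t^2)$, and $d(x,\cdot)^2$ is stationary along $\Gamma$ at $P_\Gamma x$. Hence $d(x,p)^2=d(x,\Gamma)^2+O(t^4)$. By (11),

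$$d(y,p)=O(t^2),\qquad d(x,p)^2-d(x,y)^2\le2Q\varepsilon+o(t^2). \tag{13}$$

Suppose that $z\in H_3\cap W_3$ and $d(u,z)\le d(u,p)$. The definition of $\Delta_x$ and (3) give

$$\begin{aligned}d(u,z)^2&\ge d(u,x)^2+d(x,y)^2+d(y,z)^2+\Delta_x(z),\\ d(u,p)^2&=d(u,x)^2+d(x,p)^2-2G+\Delta_x(p).\end{aligned}$$

Moreover,

$$d(y,z)^2+\Delta_x(z)-\Delta_x(p)\ge d(y,z)^2-O(t^2)\big(d(y,z)+d(y,p)\big)\ge-O(t^4).$$

Combining these with (12) and (13), we obtain

$$d(u,z)^2-d(u,p)^2\ge\frac{a\tau t^2}6-(4a+2)Q\varepsilon-o(t^2)=\frac{(a-3)\tau t^2}{42}-o(t^2).$$

The right side is positive for small $t$, which is a contradiction. □

The function

$$f_t=h_t+\frac\varepsilon2d(\cdot,p)^2 \tag{14}$$

is smooth and $\varepsilon$-strongly convex, has minimiser $p$, and satisfies the assumption of Proposition 4.2. This leads to the converse of Theorem 1.1.

**Theorem 4.3.** *Let $M$ be a Hadamard manifold of dimension at least two, and fix steps with $\inf_nr_n>0$. The following are equivalent:*

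(i) *every half-space $\mathcal H(x,y)$ is convex;*

(ii) *for every proper lower semicontinuous convex function having a minimiser, every run converges to the minimiser nearest to its anchor;*

(iii) *for every smooth strongly convex function and every anchor, at least one run does not break down;*

(iv) *$M$ has dimension two or constant curvature.*

*If these conditions fail, there are a smooth strongly convex function and a nonempty open set of anchors from which every run breaks down.*

*Proof.* Under (iv), each half-space other than $M$ is bounded by a complete totally geodesic hypersurface, so (i) holds; see [4, 8]. Theorem 1.1 shows that (i) implies (ii), and (ii) implies (iii). If (iv) fails, Schur's lemma gives a point $p$ with $\tau(p)>0$. For small $t$, Proposition 4.2 and Lemma 2.1 show that every run for $f_t$ with anchor in $B(u_t,\varepsilon t)$ breaks down. □

We next show that condition (i) of Theorem 3.4 is sharp. For $\kappa\ge1$, let $\mathcal F_\kappa(p)$ consist of the smooth convex functions on $M$ with minimiser $p$ such that

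$$\kappa^{-1/2}\le\operatorname{Hess}f\le\kappa^{1/2}\quad\text{on }B(p,1).$$

Let $\varrho_\kappa(p)$ be the supremum of the numbers $\varrho$ such that every run with $f\in\mathcal F_\kappa(p)$, $r_n\equiv1$ and $d(u,p)<\varrho$ converges to $p$. Up to multiplying $f$ by a constant, this is the setting $\mu\le\operatorname{Hess}f\le L$ with $\kappa=L/\mu$ and $r_n\equiv1/\sqrt{\mu L}$. In constant curvature, $\varrho_\kappa(p)=\infty$ by Theorem 1.1.

**Theorem 4.4.** *Let $p$ be a point of a Hadamard manifold with $\tau(p)>0$. For all sufficiently large $\kappa$, depending on $M$ and $p$,*

$$\frac1{5\,\tau(p)^{1/2}\kappa^{1/4}}\le\varrho_\kappa(p)\le\frac{121}{\tau(p)^{1/2}\kappa^{1/4}}.$$

*Proof.* A run with $u=p$ is constant. Let $0<D=d(u,p)\le\frac15\tau(p)^{-1/2}\kappa^{-1/4}$. As $\kappa\to\infty$, the spread of the sectional curvatures on $B(p,2D)$ tends to $\tau(p)$, and $\Lambda\to1$. The left side of condition (i) of Theorem 3.4 is thus at most $24/25+o(1)$. This proves the lower bound.

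For the upper bound, unit steps give $\lambda=2$, $a=6$ and $Q=14$. Choose $t$ so that $\varepsilon=\kappa^{-1/2}$, that is, $t^2=392\kappa^{-1/2}/\tau(p)$. For large $\kappa$, every run for the function (14) from $u_t$ breaks down, and

$$d(u_t,p)=\sqrt{37}\,t<121\,\tau(p)^{-1/2}\kappa^{-1/4}.$$

It remains to check that $\operatorname{Hess}f_t\le1/\varepsilon$ on $B(p,1)$. Let $\sec\ge-K$ there, and write $d_\Gamma=d(\cdot,\Gamma)$. At $z\notin\Gamma$, the function $d(\cdot,P_\Gamma z)$ touches $d_\Gamma$ from above, so $\operatorname{Hess}d_\Gamma\le1/d_\Gamma+\sqrt K$. The Hessian of the first term of $h_t$ is

$$\frac\lambda\omega\psi''\,\nabla d_\Gamma\otimes\nabla d_\Gamma+\lambda t\,\psi'\operatorname{Hess}d_\Gamma.$$

The two summands act on orthogonal subspaces and vanish unless $d_\Gamma\ge\omega t$. Their sum is therefore at most $\lambda/\omega+\lambda t\sqrt K=1/(2\varepsilon)+O(1)$. The same calculation bounds the Hessian of the second term of $h_t$ by $O(1)$, since that term vanishes on $B(o_t,3t)$. The last term of (14) contributes $O(\varepsilon)$. Hence $f_t\in\mathcal F_\kappa(p)$ for large $\kappa$. □

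Without the Hessian bounds, even local convergence can fail for a single function.

**Corollary 4.5.** *Let $\tau(p)>0$ and $\inf_nr_n>0$. There is a convex $C^1$ function with unique minimiser $p$ such that every neighbourhood of $p$ contains a nonempty open set of anchors from which every run breaks down.*

*Proof.* Choose $t_k\downarrow0$ small enough for Proposition 4.2, and let $\varepsilon_k$ be the corresponding values of $\varepsilon$. By making the sequence decrease fast enough, we arrange that $h_{t_1},\dots,h_{t_{k-1}}$ vanish on $B(p,2t_k)$, and that the Lipschitz constants of $h_{t_j}$ for $j>k$ sum to at most $2\varepsilon_kt_k$. Then $f=\sum_kh_{t_k}$ is convex, nonnegative and $C^1$, and it vanishes only at $p$. Proposition 4.2 and Lemma 2.1 apply at every scale $t_k$. □
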